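# Exact Limits of Space Dilation in Relaxation Subgradient Algorithms with Learning Procedures

Claude

*Autonomous unpublished manuscript*

**Abstract:** Relaxation subgradient methods with space dilation find a descent direction by a learning algorithm for a system of inequalities. Their theory bounds the dilation parameter $\alpha$ in terms of the relative thickness $M$ of the subgradient set. We ask whether such a bound is necessary, and we find its exact form. The one-gradient algorithm of Krutikov and Petrova terminates on all sets of thickness at most $M$, in all dimensions, if and only if $\alpha\le (M+1)/(M-1)$. For the accelerated two-gradient algorithm of Krutikov et al., the exact condition is $\alpha\le M/(M-1)$. The same conditions characterize convergence of the corresponding minimization methods on strictly convex functions, with no restarts. Beyond its threshold, the one-gradient method can converge to a nonoptimal point of a strongly convex function that is continuously differentiable everywhere else. We also determine the critical thickness of this algorithm in each fixed dimension as $\alpha\to\infty$. In the plane, every $\alpha$ is admissible when $M<(3+\sqrt5)/2$, and this constant is the best possible.

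**Keywords:** relaxation subgradient methods; space dilation; learning algorithm; finite termination; sharp threshold

**MSC:** 49M20; 65K10; 90C25

## 1. Introduction

We consider the minimization of a convex, possibly nonsmooth function $f$ on $\mathbb R^n$. Relaxation subgradient methods, which go back to Wolfe [2] and Lemaréchal [3], use the iteration

$$x_{k+1}=x_k-\gamma_ks_{k+1},\qquad \gamma_k=\arg\min_\gamma f(x_k-\gamma s_{k+1}).\tag{1}$$

The direction is sought as a solution of the system

$$(s,g)>0\quad\forall g\in G,\tag{2}$$

where $G$ is the set of subgradients near the current point.

Krutikov and Petrova [5] solved (2) by a learning algorithm that fits the equation $(s,g)=1$ to each new subgradient and then applies the space dilation of Shor [4] with a parameter $\alpha>1$. Krutikov et al. [1,6] accelerated this algorithm by using two successive subgradients. Related rank-two methods are studied in [7]. The analysis in [1] rests on the ratio $M$ of the largest to the smallest projection of $G$ on its shortest vector. Both algorithms are known to terminate if

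$$\alpha\le M/(M-1).\tag{3}$$

Convergence of the minimization method is established there for a smaller $\alpha$ and with restarts, which discard the accumulated metric.

The experiments in [1] succeed with $\alpha^2=6$ and $M$ up to $2$, where (3) allows only $\alpha^2\le4$. This raises a question: can too much dilation really destroy these algorithms, and if so, exactly when? Our answers are as follows.

1. The exact dimension-free condition is $\alpha\le(M+1)/(M-1)$ for the one-gradient algorithm and (3) for the two-gradient algorithm. Thus the acceleration strictly narrows the admissible range.
2. The same conditions are necessary and sufficient for convergence of the minimization methods without restarts. For the one-gradient method, failure can occur even though $f$ is differentiable at every iterate.
3. In a fixed dimension $n\ge2$, the critical thickness of the one-gradient algorithm satisfies $(M-1)/\sqrt M\sim\alpha^{2/n-1}$ as $\alpha\to\infty$.

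The closest earlier result outside [1,5,6] is due to Shor [4, Chapter 3]. For his method with dilation along the subgradient and a known optimal value $f_*$, he allows $\alpha\le(M+N)/(M-N)$ when $(g,x-x_*)/(f(x)-f_*)\in[N,M]$. The sufficiency of $\alpha\le(M+1)/(M-1)$ for the learning algorithm is the same computation, and we do not count it as new. Updates of a similar form occur in the second-order perceptron [8]. On the negative side, Guo and Lewis [9] observed numerically that a separation procedure based on the r-algorithm can cycle, and Xie [10] constructed a failure of BFGS on a polyhedral function. We know of no earlier necessary condition on $\alpha$ for the algorithms studied here.

Sections 2 and 3 define the algorithms and the critical thickness. Sections 4 and 5 prove termination and convergence. Section 6 develops tools for constructing infinite runs, which are applied to the two algorithms in Sections 7 and 8 and to fixed dimensions in Section 9. Section 10 concludes.

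## 2. Learning Algorithms with Space Dilation

The parameter $\alpha>1$ is constant during a run. The algorithms keep a vector $s_k$ and a positive definite matrix $H_k=A_k^{-1}$. We write $\|\cdot\|$ for the Euclidean norm and put

$$\langle v,v'\rangle_k=(v,A_kv'),\qquad \|v\|_k^2=(v,A_kv),\qquad |g|_k^2=(g,H_kg).$$

**Algorithm 1** The learning algorithms $\mathrm{LA}_1$ and $\mathrm{LA}_2$.

1. Set $k=0$, $s_0=0$, $H_0=I$.
2. Take any $g_k\in G$ with $(s_k,g_k)\le0$. If there is none, stop.
3. Put $z_k=y_k=g_k$.
4. ($\mathrm{LA}_2$ only.) If $k\ge1$ and $(g_k,H_kg_{k-1})\le0$, put $\chi_k=-(g_k,H_kg_{k-1})/|g_{k-1}|_k^2$ and replace $z_k$ by $g_k+\chi_kg_{k-1}$. In this case, also replace $y_k$ by $g_k-g_{k-1}$ if
$$(\alpha-1+2\chi_k)\,|g_k-g_{k-1}|_k^2\ge(\alpha+1)\,|z_k|_k^2.\tag{4}$$
5. Perform the correction and the dilation
$$s_{k+1}=s_k+\frac{1-(s_k,g_k)}{|z_k|_k^2}H_kz_k,\qquad H_{k+1}=H_k-(1-\alpha^{-2})\frac{H_ky_ky_k^TH_k}{|y_k|_k^2}.\tag{5}$$
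6. Replace $k$ by $k+1$ and return to step 2.

Here $\mathrm{LA}_1$ is the one-gradient algorithm of [5], that is, process (13), (14) of [1]. The two-gradient algorithm $\mathrm{LA}_2$ is Algorithm 1 of [1] with a fixed dilation parameter. Condition (4) is its test $\alpha_{yk}\ge\alpha$, after substituting $M=\alpha/(\alpha-1)$ into formulas (47)–(49) of [1].

We call an iteration a *double step* if step 4 applies, and a *simple step* otherwise. Every step gives $(s_{k+1},g_k)=1$, and a double step also preserves $(s_{k+1},g_{k-1})=1$. In all cases $|z_k|_k\le|g_k|_k\le|y_k|_k$ and

$$A_{k+1}=A_k+(\alpha^2-1)\frac{y_ky_k^T}{|y_k|_k^2},\qquad A_k\preceq A_{k+1}\preceq\alpha^2A_k,\qquad \det A_k=\alpha^{2k}.\tag{6}$$

Define the *weights* $w_k=|g_k|_k^{-2}$ and their sums $W_k=\sum_{i<k}w_i$. For a vector $u$, put

$$m_k=(u,g_k),\qquad t_k=-(s_k,g_k)\ge0,\qquad E_k(c)=\|u-cs_k\|_k^2 .$$

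A simple step changes the component of $u-cs$ along $H_kg_k$ from $\sqrt{w_k}(m_k+ct_k)$ to $\sqrt{w_k}(m_k-c)$ and then stretches it by $\alpha$. Hence

$$E_{k+1}(c)=E_k(c)+w_k\left[\alpha^2(m_k-c)^2-(m_k+ct_k)^2\right].\tag{7}$$

Taking $u=0$ shows that $\|s_k\|_k^2\le\alpha^2W_k$ for $\mathrm{LA}_1$.

When we discuss a single step, we omit the index $k$, mark index $k+1$ by a plus sign, and write $g'=g_{k-1}$, $m'=m_{k-1}$.

## 3. Separable Sets and the Critical Thickness

**Assumption 1.** *The set $G\subset\mathbb R^n$ is nonempty, convex and compact, and $0\notin G$.*

Following [1], let $\eta$ be the shortest vector of $G$, and let $\rho=\|\eta\|$, $R=\max_{g\in G}\|g\|$ and $u=\eta/\rho^2$. We call $M(G)=\max_{g\in G}(u,g)$ the *thickness* of $G$. With $M=M(G)$,

$$1\le(u,g)\le M\quad\forall g\in G.\tag{8}$$

The *critical thickness* $M_i(n,\alpha)$ is the infimum of $M(G)$ over the sets $G\subset\mathbb R^n$ that satisfy Assumption 1 and admit an infinite run of $\mathrm{LA}_i$.

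To prove that $M_i(n,\alpha)\le M$, it is enough to find a unit vector $u$ and a *bounded* infinite run with $1\le m_k\le M$. Indeed, the closed convex hull of $u$ and all the $g_k$ then has shortest vector $u$ and thickness at most $M$.

## 4. Finite Termination of the Learning Algorithms

We compare two estimates for the growth of $W_k$. The first is the standard trace and determinant argument [4,5].

**Lemma 1.** *If all $\|g_i\|\le R$, then $n\alpha^{2k/n}\le\operatorname{tr}A_k\le n+4\alpha^2R^2W_k$.*

**Proof.** Use (6), the inequality of arithmetic and geometric means, and the bounds $\|y_i\|\le2R$ and $|y_i|_i^{-2}\le w_i$. □

For the second estimate, put

$$q_1(M)=\min\left\{\alpha^2\frac{(M-1)^2}{(M+1)^2},\ \alpha\frac{M-1}{\sqrt M}\right\},\qquad q_2(M)=\max\{1,(\alpha-1)^2(M-1)^2\}.\tag{9}$$

Below, $q$ means $q_1$ for $\mathrm{LA}_1$ and $q_2$ for $\mathrm{LA}_2$.

**Lemma 2.** *Let $u$ satisfy $1\le m_i\le M$ for $\max\{0,j-1\}\le i\le j+N$. Put $q=q(M)$ and $\bar E=(\|u\|_j+M\|s_j\|_j)^2$. Then*

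$$W_{j+N}-W_j\le\bar E\,(1+q+\dots+q^{N-1}).\tag{10}$$

*For $\mathrm{LA}_2$, we also have $E_{j+N}(1)\le q^N\bar E$.*

**Proof.** Number the steps starting from $j$, so that $E_0(c)\le\bar E$ for $1\le c\le M$. The Cauchy–Schwarz inequality gives $w_km_k^2\le E_k(c)$ for $c\ge0$.

*Algorithm $\mathrm{LA}_1$.* Let $S_k$, $P_k$, $Q_k$ be the sums of $w_i$, $w_im_i$, $w_im_i^2$ over $0\le i<k$. Then $S_k\le P_k\le Q_k$. Summing (7) gives

$$Q_{k+1}\le\bar E+\alpha^2\sum_{i<k}w_i(m_i-c)^2,\qquad 1\le c\le M,\quad k\le N.\tag{11}$$

For $c=2M/(M+1)$, we have $|m_i-c|\le\delta m_i$ with $\delta=(M-1)/(M+1)$. Thus $Q_{k+1}\le\bar E+\alpha^2\delta^2Q_k$, which gives (10) for the first entry of the minimum.

Next take $c=P_k/S_k$ and put $\kappa=(M-1)^2/M$. Since $(m_i-m_l)^2\le\kappa m_im_l$ and $P_k^2\le S_kQ_k$,

$$\sum_{i<k}w_i(m_i-c)^2=\frac1{S_k}\sum_{i<l<k}w_iw_l(m_i-m_l)^2\le\kappa\frac{P_{k-1}P_k}{S_k}\le\kappa\frac{P_{k-1}Q_k}{P_k}.$$

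Let $Z_k=(Q_{k+1}P_k)^{1/2}\ge P_k$, so that $Z_0=0$. By (11), $Z_k^2\le\bar EZ_k+\alpha^2\kappa Z_{k-1}^2$. Hence $Z_k\le\bar E+\alpha\sqrt\kappa\,Z_{k-1}$, which gives (10) for the second entry.

*Algorithm $\mathrm{LA}_2$.* We make Lemmas 4–6 of [1] quantitative. Put $\chi=0$ in a simple step. The correction changes $(u-s,z)$ from $m+t+\chi(m'-1)$ to $m-1+\chi(m'-1)$. It therefore lowers $E(1)$ by at least $B/|z|^2$, where

$$B=2m-1+2\chi(m'-1).$$

The dilation adds $(\alpha^2-1)(u-s_+,y)^2/|y|^2$, and $(u-s_+,y)$ equals $m-1$ or $m-m'$. If this number lies in $[0,m-1]$, the addition is at most $qB/|z|^2$, because

$$(\alpha^2-1)(m-1)^2=(\alpha-1)^2(m-1)^2+2(\alpha-1)(m-1)^2\le q(2m-1).$$

Otherwise $y=g-g'$ and $0<m'-m\le m'-1$. By (4), the addition is then at most

$$(\alpha-1)(\alpha-1+2\chi)(m'-1)^2/|z|^2\le qB/|z|^2.$$

So the dilation adds at most $q$ times what the correction removed, and $E_{k+1}(1)\le qE_k(1)$. Since $w_k\le E_k(1)$, both claims follow. □

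**Theorem 1.** *Let $G$ satisfy Assumption 1 and let $q=q(M(G))$. If the algorithm selects $g_0,\dots,g_k$, then*

$$n(\alpha^{2k/n}-1)\le4\alpha^2(R/\rho)^2(1+q+\dots+q^{k-1}).\tag{12}$$

*Consequently, it solves (2) in finitely many steps whenever $q<\alpha^{2/n}$.*

**Proof.** Combine Lemma 1 with Lemma 2 for $j=0$, where $\bar E=\rho^{-2}$. If $q<\alpha^{2/n}$, then (12) fails for large $k$. □

## 5. Minimization Algorithm without Restarts

**Algorithm 2** The minimization methods $\mathrm{RM}_i$, $i=1,2$.

1. Choose $x_0$ and $g_0\in\partial f(x_0)$. Set $k=0$, $s_0=0$, $H_0=I$.
2. If $g_k=0$, stop. Otherwise perform steps 3–5 of $\mathrm{LA}_i$, taking a simple step if step 4 gives $z_k=0$.
3. Compute $x_{k+1}$ by (1), and take any $g_{k+1}\in\partial f(x_{k+1})$ with $(s_{k+1},g_{k+1})\le0$.
4. Replace $k$ by $k+1$ and return to step 2.

The method $\mathrm{RM}_2$ is $RA(\alpha)$ of [1] with a fixed parameter and with the restart removed. Theorem 5 of [1] uses that restart, and its trigger depends on a lower bound for $\rho/R$ over all nonoptimal points. The next theorem needs neither.

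**Theorem 2.** *Let $f$ be strictly convex on $\mathbb R^n$, with bounded level sets and minimizer $x_*$. Suppose that $q_i(M(\partial f(x)))<\alpha^{2/n}$ for every $x\ne x_*$. Then $\mathrm{RM}_i$ stops at $x_*$ or converges to it.*

**Proof.** Otherwise $f(x_k)$ decreases to some $f_\infty>f(x_*)$. The closure $X$ of the iterates is then compact and excludes $x_*$, and the $g_k$ are bounded.

We have $\|x_{k+1}-x_k\|\to0$. Indeed, if $x_k\to a$ and $x_{k+1}\to b\ne a$ along a subsequence, then (1) gives $f((a+b)/2)\ge f_\infty=f(a)=f(b)$, contrary to strict convexity.

The map $\partial f$ is upper semicontinuous and $q$ is continuous. So each point of $X$ has a neighborhood whose subgradients all satisfy (8) for one pair $(u,M)$ with $q(M)<\alpha^{2/n}$. Take a finite subcover, and let $\bar q\in[1,\alpha^{2/n})$ bound its values of $q$. For each fixed $N$ and all large $j$, the points $x_{j-1},\dots,x_{j+N}$ lie in one member of the cover. Thus Lemma 2 applies.

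Put $T_k=1+W_k+\|s_k\|_k^2$, and let $C$ denote constants independent of $j$ and $N$. Lemma 1 gives $\|u\|_k^2\le C(1+W_k)$, so $\bar E\le CT_j$. The quantity $\|s_{j+N}\|_{j+N}^2$ is at most $\alpha^2W_{j+N}$ for $i=1$, and at most $2\bar q^N\bar E+2\|u\|_{j+N}^2$ for $i=2$. With (10), this yields

$$T_{j+N}\le CN\bar q^NT_j\quad\text{for all large }j.$$

Choose $N$ with $CN\bar q^N<\alpha^{2N/n}$. Then $W_k=o(\alpha^{2k/n})$, which contradicts Lemma 1. □

## 6. Construction of Infinite Training Sequences

Fix $u$ with $\|u\|=1$. All runs below satisfy $(s_k,g_k)=0$. From now on, the words "unit" and "orthogonal" at time $k$ refer to $\langle\cdot,\cdot\rangle_k$.

Call a quadratic polynomial *positive* if its leading coefficient and its minimum are positive. The polynomial $E_k$ is positive exactly when $u$ and $s_k$ are linearly independent. In that case write

$$E_k(c)=\Omega_k\left[\beta_k+\alpha^2(c-\mu_k)^2\right],\qquad b_k=\Omega_k\beta_k.\tag{13}$$

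By (7), $\mu_1=m_0$ and $\beta_1=\|g_0\|^2-m_0^2$. The first step can therefore produce any $\mu_1\in[1,M]$ and any $\beta_1>0$.

Introduce the vectors

$$p=\frac{A(u-\mu s)}{b},\qquad r=\frac{As}{\alpha^2\Omega}-\mu p.$$

They satisfy $(u,p)=(s,r)=1$ and $(s,p)=(u,r)=0$. Their norms are given by $|p|^2=1/b$ and $\Omega|r|^2=\alpha^{-2}+\mu^2/\beta$. We use training vectors of the form

$$g=mp+e,\qquad (u,e)=(s,e)=0,\qquad 1/w=m^2/b+|e|^2.\tag{14}$$

The choice $e=0$ gives $w=b/m^2$. Any smaller positive weight is obtained with $e$ proportional to $A\nu$, where $\nu\neq0$ is orthogonal to $u$ and $s$.

**Lemma 3.** *For a simple step with (14), put $\lambda=w/(\Omega+w)$ and $\Delta=m-\mu$. Then*

$$\Omega_+=\Omega+w,\qquad\mu_+=\mu+\lambda\Delta,\qquad\beta_+=(1-\lambda)\beta+\lambda\left[\alpha^2(1-\lambda)\Delta^2-m^2\right].\tag{15}$$

*If $\beta_+>0$, then*

$$p_+=p-dr+\tilde de,\qquad r_+=ar+(\lambda-\mu_+\tilde d)e,\tag{16}$$

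*where $d=\alpha^2\lambda(1-\lambda)\Delta/\beta_+$, $\tilde d=d-\lambda m/\beta_+$ and $a=1-\lambda+\mu_+d$.*

*In particular, if $m=1<\mu$ and $w=b/(1+\alpha^2(\mu-1))$, then $\beta_+=\alpha^2\lambda(\mu-1)\mu_+>0$ and $a=0$.*

**Proof.** Formula (15) follows by completing the square in (7). From (5) and (6),

$$A_+u=Au+(\alpha^2-1)wmg,\qquad A_+s_+=As+\alpha^2wg.$$

With $\bar g=r+\mu p$, these identities give

$$\bar g_+=(1-\lambda)\bar g+\lambda g,\qquad \beta_+p_+=(1-\lambda)\beta p+\alpha^2\lambda(1-\lambda)\Delta(g-\bar g)-\lambda mg.$$

Substituting $g-\bar g=\Delta p+e-r$ yields (16).

In the special case, $(1-\lambda)\beta=\lambda(1+\alpha^2|\Delta|)$ and $\mu_+=1+(1-\lambda)|\Delta|$. This gives the stated $\beta_+$. Hence $d=-(1-\lambda)/\mu_+$ and $a=0$. □

We call the special step of Lemma 3 a *switch*. It makes $r_+$ a multiple of $e$, and so moves subsequent growth of the metric to a new direction. It plays the same role as the exchange of expanding and contracting directions in the Mañé–Bochi argument [12].

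The main difficulty is to keep the $g_k$ bounded. For $v\in\mathbb R^n$, put $D_k(v)=\min_c\|v-cu\|_k$.

**Lemma 4.** *Let $1\le m_k\le M$, let $|g_k|_k\|u\|_k$ be bounded, and let $\sum_kD_k(v)/\|u\|_k<\infty$ for every $v$. Then $g_k/m_k$ converges. In particular, the run is bounded.*

**Proof.** Let $c_k$ attain $D_k(v)$. Then

$$|c_{k+1}-c_k|\,\|u\|_k\le\|v-c_{k+1}u\|_k\le D_{k+1}(v).$$

Since $\|u\|_{k+1}\le\alpha\|u\|_k$, the sequence $c_k$ converges. Also $|(v,g_k)-c_km_k|\le D_k(v)|g_k|_k\to0$. Thus $(v,g_k/m_k)$ converges for every $v$. □

In high dimension, we verify these hypotheses by reusing directions only after a long delay. For $k\ge1$, put

$$U_k=\operatorname{span}(u,s_k)\ \text{ for }\mathrm{LA}_1,\qquad U_k=\operatorname{span}(u,s_k,H_kg_{k-1})\ \text{ for }\mathrm{LA}_2.$$

Let $\Pi_k$ be the orthogonal projector, at time $k$, onto the orthogonal complement of $u$ in $U_k$.

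Fix an integer $L\ge1$ and let $n\ge L+4$. At each time $k\geq1$, choose a unit vector $\nu_k$ orthogonal to $u$ and $s_k$ such that $(\nu_k,g_i)=0$ for $\max\{0,k-L-1\}\le i<k$. These are at most $L+3$ linear conditions. By (5) and (6),

$$A_i\nu_k=A_k\nu_k\quad\text{and}\quad\langle\nu_k,U_i\rangle_i=0\qquad\text{for }\max\{1,k-L\}\le i\le k.\tag{17}$$

**Lemma 5.** *Suppose that $H_kg_k\in U_k+\mathbb R\nu_k$ for all $k\ge1$ and that, for some $C_0\ge1$,*

$$\|\Pi_k\Pi_{k-1}\cdots\Pi_iv\|_k\le C_0\|v\|_i\quad\text{for all }v\text{ and }k\ge i\ge1.\tag{18}$$

*Let $\theta>1$. There are $C_1$ and $L_0$, depending only on $\alpha$, $C_0$ and $\theta$, such that for $L\ge L_0$:*

*(a) $D_k(v)=O(\theta^k)$ for every $v$;*

*(b) $|\langle v,\nu_k\rangle_k|\le C_1\theta^{k-i-L}\|v\|_i$ for $v\in U_i$ and $k\ge i$.*

**Proof.** Put $\iota_k=\langle v,\nu_k\rangle_k$ and decompose $v=cu+\Pi_kv+\iota_k\nu_k+v^\perp$, with $v^\perp$ orthogonal to $U_k+\mathbb R\nu_k$. This subspace contains $H_ky_k$ and $U_{k+1}$. Hence $A_{k+1}v^\perp=A_kv^\perp$, and

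$$\Pi_{k+1}v=\Pi_{k+1}(\Pi_kv+\iota_k\nu_k),\qquad D_{k+1}\le D_k+\alpha(\|\Pi_kv\|_k+|\iota_k|).$$

Iterating these relations and using (18), we obtain, with $B=\alpha^2C_0$,

$$D_k\le B\Big[(k-i+1)D_i+\sum_{i\le j<k}(k-j)|\iota_j|\Big].$$

By (17), $|\iota_j|\le D_{j-L}$ for $j>i+L$. For $i\le j\le i+L$, we have $|\iota_j|\le D_i$, and $\iota_j=0$ if $v\in U_i$.

Take $C_1=2B\max_{l\ge0}(l+1)\theta^{-l}$, and choose $L_0$ with $B\theta^{-L_0}\sum_{l\ge1}l\theta^{-l}\le1/2$. For $v\in U_i$, induction on $k$ gives $D_k\le C_1\theta^{k-i}D_i$, which implies (b). For arbitrary $v$, the same induction works with $(L+2)C_1$ in place of $C_1$. This proves (a). □

## 7. Sharpness for the One-Gradient Algorithm

**Lemma 6.** *Let $M>(\alpha+1)/(\alpha-1)$. For all sufficiently large $n$, algorithm $\mathrm{LA}_1$ has an infinite run in which $m_0\in[1,M]$, the later $m_k$ alternate between $1$ and $M$, the vectors $g_k/m_k$ converge, and*

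$$(s_k,g_k)=0,\qquad |(s_i,g_k)|\le1/2\quad\text{for all }k\ge i.\tag{19}$$

**Proof.** Let $\varepsilon>0$ be small. For $k\ge1$, prescribe $(m_k,\lambda_k)=(1,M\varepsilon)$ when $k$ is odd and $(m_k,\lambda_k)=(M,\varepsilon)$ when $k$ is even. The recursions (15) for $\mu$, and then for $\beta$, are affine contractions. They have a solution of period two, with

$$\mu_k=\frac{2M}{M+1}+O(\varepsilon),\qquad\beta_k=M\left(\alpha^2\frac{(M-1)^2}{(M+1)^2}-1\right)+O(\varepsilon).$$

The leading term of $\beta_k$ is positive, so $w_k<b_k/m_k^2$ for small $\varepsilon$. Choose $g_0$ to start on this solution, and realize each later step by (14) with $e_k$ proportional to $A_k\nu_k$.

Periodicity gives $\lambda_k\Delta_k+\lambda_{k+1}\Delta_{k+1}=0$. Hence $d_k=O(\varepsilon)$, $d_k+d_{k+1}=O(\varepsilon^2)$ and $a_k=1+O(\varepsilon)$, and

$$a_ka_{k+1}=1-(M+1)\varepsilon+O(\varepsilon^2),\qquad\Gamma:=\Omega_{k+2}/\Omega_k=1+(M+1)\varepsilon+O(\varepsilon^2).$$

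Group the terms of $\sum_{j=i}^{k-1}d_j\,a_i\cdots a_{j-1}$ in consecutive pairs. Each pair is $O(\varepsilon^2)$ times a product of the $a_l$, and these products sum to $O(1/\varepsilon)$. A possible unpaired term is $O(\varepsilon)$. So the whole sum is $O(\varepsilon)$, uniformly in $i$ and $k$. Fix $\varepsilon$ so that its modulus is at most $1/(4M)$ and $0<a_ka_{k+1}\sqrt\Gamma<1$.

We have $\|\Pi_kv\|_k=|(v,r_k)|/|r_k|_k$, and $\Omega_k|r_k|_k^2$ is periodic. For $v\in U_k$, formula (16) gives $(v,r_{k+1})=a_k(v,r_k)$. Therefore (18) holds with $C_0$ independent of $L$. Choose $1<\theta<\Gamma^{1/4}$. The quantities $w_k$, $\Omega_k$ and $\|u\|_k^2$ all have order $\Gamma^{k/2}$. By Lemmas 5(a) and 4, $g_k/m_k$ converges when $L$ is large.

Finally, take $v=s_i$ with $i\ge1$. Then $(v,p_i)=0$, $(v,r_i)=1$ and $\|v\|_i=\alpha\sqrt{\Omega_i}$. Lemma 5(b) gives

$$\sum_{k\ge i}|(v,e_k)|\le\sum_{k\ge i}w_k^{-1/2}|\langle v,\nu_k\rangle_k|=O(\theta^{-L})$$

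uniformly in $i$. Products of the $a_l$ decay geometrically, so (16) yields

$$(v,p_k)=-\sum_{j=i}^{k-1}d_j\,a_i\cdots a_{j-1}+O(\theta^{-L}).$$

Thus $|(s_i,g_k)|\le1/4+O(\theta^{-L})$, which proves (19) for large $L$. □

We now fit an objective function to this run. Prescribing the iterates first is a classical device; see Powell [11].

**Theorem 3.** *Let $M>(\alpha+1)/(\alpha-1)$. For all sufficiently large $n$, we have $M_1(n,\alpha)\le M$. Moreover, there are a strongly convex function $f$ on $\mathbb R^n$ and a point $x_0$ such that:*

*(a) $f$ is continuously differentiable outside the origin, and $\partial f(0)$ is a segment $[\bar p,M\bar p]$ with $\bar p\ne0$;*

*(b) the iterates of $\mathrm{RM}_1$ are all nonzero, hence uniquely determined, and they converge to the nonoptimal point $0$.*

**Proof.** The first claim follows from Lemma 6. For that run, put $\bar p=\lim g_k/m_k$ and $R=\sup\|g_k\|$. Note that $(u,\bar p)=1$.

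Choose positive numbers $\gamma_k$ decreasing to zero so quickly that the points $x_k=\sum_{j\ge k}\gamma_js_{j+1}$ satisfy

$$0<\|x_{k+1}\|<\|x_k\|\le1,\qquad\|x_k\|^2+(R+1)\|x_{k+1}\|\le\gamma_k/16.$$

This is achieved by taking each $\gamma_k$ in turn sufficiently small. Define

$$\ell_k(x)=(g_k-x_k,x)-\gamma_k/4,\qquad F=\sup_k\ell_k.$$

Using $x_k=\gamma_ks_{k+1}+x_{k+1}$, the equality $(s_{k+1},g_k)=1$ and (19), we get

$$\ell_k(x_k)\ge\tfrac{11}{16}\gamma_k,\qquad\ell_j(x_k)\le\tfrac9{16}\gamma_k\quad(j>k),\qquad\ell_j(x_k)<0\quad(j<k).$$

The slopes are bounded, so $F=\ell_k$ near $x_k$. The numbers $\ell_k(0)$ are negative and tend to zero, and the slopes accumulate exactly at $\bar p$ and $M\bar p$. Therefore

$$F(x)=\max\{(\bar p,x),M(\bar p,x)\}+o(\|x\|)\quad\text{as }x\to0.$$

It remains to remove the other singularities. On $\mathbb R^n\setminus\{0\}$, take a smooth function between $F+\|x\|^2$ and $F+2\|x\|^2$. Using cutoff functions, glue it to $\ell_k$ in small disjoint balls around the points $x_k$. The result extends to a continuous function $\psi$ on $\mathbb R^n$ that is smooth outside the origin, grows quadratically, and satisfies

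$$F\le\psi\le F+2\|x\|^2,\qquad\psi(x_k)=F(x_k).$$

Let $\varphi$ be the convex envelope of $\psi$, so that $F\le\varphi\le\psi$. For a continuous function of superlinear growth, the envelope is attained [13]: every $x$ is a finite convex combination $\sum\tau_ix^i$ with $\tau_i>0$ and $\varphi(x)=\sum\tau_i\psi(x^i)$. Each affine support of $\varphi$ at $x$ then touches $\psi$ at every $x^i$. If $x\ne0$, some $x^i$ is nonzero, and the slope of the support must be $\nabla\psi(x^i)$. Hence $\varphi$ is differentiable outside the origin and, being convex, is continuously differentiable there.

The function $f=\varphi+\|x\|^2/2$ satisfies (a), and $\nabla f(x_k)=g_k$. Since $(s_{k+1},g_{k+1})=0$, the point $x_{k+1}$ is the unique minimizer in (1). This proves (b). □

## 8. Sharpness for the Two-Gradient Algorithm

The wider range of $\mathrm{LA}_1$ came from using $E_k(c)$ with $c>1$. A double step can increase $E_k(c)$ for any prescribed $c>1$, and this lowers the threshold.

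**Theorem 4.** *If $M>\alpha/(\alpha-1)$, then $M_2(n,\alpha)\le M$ for all sufficiently large $n$.*

**Proof.** Choose $c_0\in(1,2)$ with $\alpha(M-c_0)>M$. Define $\chi>0$ by $c_0=(2+2\chi)/(1+2\chi)$, and put $\omega=2\alpha^2(M-c_0)/c_0$. The polynomial

$$\Phi(c)=\omega c(c-c_0)+\left[\alpha^2(M-c)^2-M^2\right]=\Phi(c_0)+(\alpha^2+\omega)(c-c_0)^2\tag{20}$$

is positive, and its vertex $c_0$ lies in $(1,M)$. We shall repeatedly add small multiples of $\Phi$ to $E$.

*Four types of steps.* Write the previous training vector as $g'=m'p+r+e'$, where $(u,e')=(s,e')=0$. Then $(e',Hg')=|e'|^2$ and $(p,Hg')=(m'-\mu)/b$. We use a small weight $w$ and a large constant $K$, chosen in that order.

**I.** Take $g=p+KA\nu/\|u\|_k$, so that $m=1$. Multiplying $A$ by a scalar does not affect the algorithm, so we may use orthonormal coordinates with $\|u\|_k=1$. In either branch of the algorithm, $g$, $z$ and $y$ all equal $K\nu+O(1)$. Up to errors $O(1/K)$, the step therefore leaves $s$ and $E$ unchanged, dilates along $\nu$, and gives $U_+=\operatorname{span}(u,s,\nu)$. Also $|g|_+\ge K/\alpha$. These estimates are uniform when the normalized $E$ ranges over a compact set of positive polynomials and the normalized $|g'|$ is bounded.

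**II.** After a step of type I, put $z^0=(1+\chi)p+\chi r$ and

$$z=z^0-\frac{(z^0,Hg')}{|e'|^2}e'+K'A\nu,\qquad g=z-\chi g'.$$

For large $K$, the sum of the first two terms of $z$ has norm at most $2|z^0|$. If $w$ is small, we can thus choose $K'$ so that $|z|^2=(1+2\chi)/(\omega w)$. We have $(u,g)=1$, $(s,g)=0$ and $(z,Hg')=0$. So the algorithm makes a double step with these $\chi$ and $z$. Its correction adds to $E(c)$ the quantity

$$\frac{(1+\chi)^2(1-c)^2-(1+\chi-c\chi)^2}{|z|^2}=w\,\omega c(c-c_0).$$

For large $K$, test (4) holds. The dilation is then along $y=g-g'$, and it leaves $E$ unchanged because $(u,y)=(s_+,y)=0$. Moreover, $|g|_+\ge\chi|g'|/\alpha$, which is large with $K$.

**III.** After a step of type II, use (14) with $m=M$, weight $w$, and $e$ a positive multiple of $e'$. For large $K$,

$$(g,Hg')=M(1-\mu)/b+|e||e'|>0.$$

The step is therefore simple, and it adds $w[\alpha^2(M-c)^2-M^2]$ to $E(c)$.

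**IV.** After a step of type III, if $1<\mu<M$, take the training vector of a switch with $e$ proportional to $A\nu$. The step is simple, since $(g,Hg')=(M-\mu)/b>0$.

*The cycle.* Normalize polynomials by $E(0)=1$. Among normalized polynomials, let $\mathcal K$ be a compact neighborhood of $\Phi/\Phi(0)$ consisting of positive polynomials with vertex in $(1,M)$. Start with any $g_0\ne u$ such that $m_0=1$. Let $\mathcal K'$ consist of the normalized $E_1$ and the normalized images of $\mathcal K$ under a switch. By Lemma 3, this is a compact set of positive polynomials.

Choose $T$ so that $T\Phi(0)\ge2$ and the normalization of $E+T\Phi$ is interior to $\mathcal K$ for every $E\in\mathcal K'$. The set $\mathcal K'+[0,T]\Phi$ has a compact neighborhood consisting of positive polynomials. Choose an integer $J$ so large that $w=T/J$ is small enough for steps II and III throughout this neighborhood, and that the intermediate polynomials stay in its interior.

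A *cycle* consists of $J$ rounds I, II, III, followed by one step IV. Its weight is $w=(T/J)E(0)$, with $E$ taken at the start of the cycle. Each round adds $w\Phi$ to $E$, up to a relative error $O(1/K)$. A step of type I always follows the initial step or a step of type III or IV, so its normalized $|g'|$ is bounded independently of $K$.

Consequently, one large $K$, independent of $L$ and of the cycle, makes all the steps valid. The normalized polynomial reaches $\mathcal K$ before the switch and returns to $\mathcal K'$ after it. The cycle can thus be repeated forever. During each cycle, $\|u\|_k^2=E_k(0)$ at least doubles, and $|g_k|_k\|u\|_k$ is bounded along the run.

*Boundedness.* Suppose a switch is made at time $k$, and let $v\in U_k$. By Lemma 3, $r_{k+1}$ is a multiple of $A_k\nu_k$, so $(v,r_{k+1})=0$. Thus $\Pi_{k+1}v$ is orthogonal at time $k+1$ to $u$, $s_{k+1}$ and $\nu_{k+1}$. The next step has type I, and hence

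$$\|\Pi_{k+2}\Pi_{k+1}v\|_{k+2}=O(1/K)\,\|v\|_k.$$

Every other factor in (18) increases norms by at most $\alpha$. Take $K$ so large that the displayed coefficient is at most $\alpha^{-(3J+1)}$. Then (18) holds with $C_0$ depending only on $\alpha$ and $J$. All four steps satisfy $Hg\in U+\mathbb R\nu$. Apply Lemma 5(a) with $1<\theta^{3J+1}<\sqrt2$, and then Lemma 4. For large $L$, the run is bounded. □

**Corollary 1.** *Let $\alpha>1$, $M>1$ and $i\in\{1,2\}$. The following are equivalent.*

1. *In every dimension, every run of $\mathrm{LA}_i$ on a set of thickness at most $M$ is finite.*
2. *In every dimension, every run of $\mathrm{RM}_i$ reaches or converges to the minimizer $x_*$ whenever $f$ is strictly convex, has bounded level sets, and satisfies $M(\partial f(x))\le M$ for $x\ne x_*$.*
3. *$\alpha\le(M+1)/(M-1)$ if $i=1$, and $\alpha\le M/(M-1)$ if $i=2$.*

**Proof.** Statement 3 gives $q_i(M)\le1$, so it implies statements 1 and 2 by Theorems 1 and 2.

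If statement 3 fails, Lemma 6 or the proof of Theorem 4 gives a bounded infinite run with $1\le m_k\le M'$ for some $M'<M$. This refutes statement 1.

To refute statement 2, choose $a<1$ with $aM>M'$. The run lies in a sufficiently wide ellipsoid of revolution $G$ with axis $[au,aMu]$, and $M(G)=M$. The function

$$f(x)=\max_{g\in G}(g,x)+\|x\|^2/2$$

is strongly convex and smooth outside the origin, and $\partial f(0)=G$. Since $(s_{k+1},g_{k+1})=0$, the method started at $0$ can follow this run with every $\gamma_k=0$. It then stays at a nonoptimal point. □

## 9. Critical Thickness in a Fixed Dimension

Theorem 3 shows that the first entry of $q_1$ in (9) gives the exact threshold as $n\to\infty$. The second entry gives the exact threshold as $\alpha\to\infty$.

**Theorem 5.** *For every $n\ge2$, the quantity*

$$\alpha^{1-2/n}\,\frac{M_1(n,\alpha)-1}{\sqrt{M_1(n,\alpha)}}$$

*is at least $1$ and tends to $1$ as $\alpha\to\infty$. In particular, $\inf_{\alpha>1}M_1(2,\alpha)=(3+\sqrt5)/2$, and $M_1(n,\alpha)-1\sim\alpha^{-(n-2)/n}$ for $n\ge3$.*

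**Proof.** The lower bound is Theorem 1. For the upper bound, fix $\tau>1$ and define $M$ by $\alpha(M-1)/\sqrt M=\tau\alpha^{2/n}$. It suffices to construct a bounded infinite run with $m_k\in[1,M]$ for all large $\alpha$.

Put $\varepsilon=M-1$ and $h=1/(\alpha\varepsilon)$. Then $h$ has order $\alpha^{-2/n}$. The number $\varepsilon$ is constant for $n=2$ and tends to zero for $n\ge3$.

*A periodic scalar orbit.* Call step (14) *full* if $e=0$, so that $\lambda/(1-\lambda)=\beta/m^2$. Introduce $\sigma$, $\zeta$ and $\xi$ by

$$m=1+\varepsilon\sigma,\qquad\mu=1+\varepsilon\zeta,\qquad\xi=\ln(h\beta).$$

While $\xi$ is bounded and $|\sigma-\zeta|\ge1/4$, formula (15) gives, for a full step,

$$\begin{gathered}\xi_+=-\xi+2\ln(m|\sigma-\zeta|)+O(h),\qquad\zeta_+=\sigma+O(h),\\ \ln(\Omega_+/\Omega)=\xi-\ln(hm^2)+O(h).\end{gathered}\tag{21}$$

A *block* consists of $2l+1$ full steps with $\sigma=0,1,\dots,0,1,\tfrac12$. The integer $l$ will depend only on $\tau$. If we omit the errors in (21), a block started at $\zeta=1/2$ acts as a reflection $\xi\mapsto2\xi^*-\xi$, because its length is odd. The center $\xi^*$ is bounded uniformly in $\alpha$. Two blocks give the identity, so these error-free orbits remain bounded.

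A *cycle* consists of $J$ blocks, where $J$ is odd and $J\sim\ln^2\alpha$, followed by one switch if $n\ge3$. Start in the rectangle $|\xi-\xi^*|\le1$, $|\zeta-\tfrac12|\le\sqrt h$. The errors in $\xi$ accumulate additively, and their total is $O(\sqrt h+Jh)=o(1)$. At the switch, Lemma 3 gives $\lambda=O(1/\alpha)$ and

$$\zeta_+=(1-\lambda)\zeta,\qquad\frac{\beta_+}{\beta}=(1-\lambda)\mu_+\frac{\alpha^2\varepsilon\zeta}{1+\alpha^2\varepsilon\zeta}=1+o(1).$$

Thus the cycle defines a continuous map

$$(\xi,\zeta)\mapsto(\hat\xi,\hat\zeta)=\left(2\xi^*-\xi+o(1),\ \tfrac12+O(h)\right).$$

For large $\alpha$, the map $(\xi,\zeta)\mapsto((\xi+\hat\xi)/2,\hat\zeta)$ sends the rectangle into itself. By Brouwer's theorem it has a fixed point, which is also fixed by the cycle. Choose $g_0$ to start there.

Let $N=J(2l+1)$, and let $\Gamma$ be the factor by which one cycle multiplies $\Omega_k$, and hence also $\|u\|_k^2$ and $w_k$. Summing (21) over the full steps gives $\sum\xi_k=\sum\ln(m_k|\sigma_k-\zeta_k|)+O(1)$. Therefore

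$$\ln\Gamma\ge N\ln\frac1h+\sum\ln\frac{|\sigma_k-\zeta_k|}{m_k}+O(1)=N\ln(\tau\alpha^{2/n})-J\ln\frac{2(M+1)}{\sqrt M}+O(1).$$

Since $M$ is bounded in terms of $\tau$, we can fix $l$ so that, for large $\alpha$,

$$\Gamma\ge(\sqrt\tau\,\alpha^{2/n})^N.\tag{22}$$

*Boundedness.* The sequence $|g_k|_k\|u\|_k$, $k\ge1$, is periodic. By Lemma 4, it suffices to show that $D_k(v)/\|u\|_k$ decays geometrically.

For $n=2$, the area $D_k(v)\|u\|_k$ is proportional to $\alpha^k$, and the claim follows from (22).

Let $n\ge3$. At the start of a cycle, take an orthonormal basis $\nu^0,\dots,\nu^{n-2}$ of the orthogonal complement of $u$, with $\nu^0\in\operatorname{span}(u,s)$. Let $X_0,\dots,X_{n-2}$ be the coordinates of $v$ along these vectors.

Full steps act only in the plane $\operatorname{span}(u,s)$. Together they multiply its area form by $\alpha^N$ and multiply $\|u\|_k$ by at least $\sqrt\Gamma/\alpha$. They therefore preserve $X_1,\dots,X_{n-2}$ and multiply $|X_0|$ by at most

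$$\theta^{n-1}:=\alpha^{N+1}\Gamma^{-1/2}\ge1.$$

Perform the switch with $e$ proportional to $A\nu^1$. As the basis for the next cycle, take the unit vector along $H_+r_+$, then $\nu^2,\dots,\nu^{n-2}$, and last the remaining direction of $\operatorname{span}(u,s,\nu^1)$. Since $r_+$ is a multiple of $e$, the new coordinates satisfy

$$|\hat X_0|\le\alpha|X_1|,\qquad\hat X_i=X_{i+1}\ \ (1\le i<n-2),\qquad|\hat X_{n-2}|\le\alpha(\theta^{n-1}|X_0|+|X_1|).$$

Hence $\max_i\theta^{-i}|X_i|$ grows by a factor of at most $2\alpha\theta$ per cycle. By (22),

$$\left(2\alpha\theta/\sqrt\Gamma\right)^{n-1}=(2\alpha)^{n-1}\alpha^{N+1}\Gamma^{-n/2}\le(2\alpha)^n\tau^{-nN/4}.$$

This is less than $1$ for large $\alpha$, since $N$ has order $\ln^2\alpha$. The required decay follows. □

## 10. Conclusions

A bound on the dilation parameter is necessary for both learning algorithms, and Corollary 1 gives its exact dimension-free form. For the thickness $M=2$ considered in the experiments of [1], the admissible ranges are $\alpha^2\le9$ for the one-gradient algorithm and $\alpha^2\le4$ for the two-gradient algorithm. The good behavior of the latter at $\alpha^2=6$ therefore cannot be explained by a worst-case guarantee based on thickness alone.

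Within the admissible ranges, the minimization methods converge on strictly convex functions without ever discarding the metric. Low dimension enlarges the range. In the plane, the one-gradient method needs no restriction on $\alpha$ below thickness $(3+\sqrt5)/2$.

All results concern a constant dilation parameter, and the counterexamples for minimization concern exact line search without restarts. We have not determined the threshold for the restarted method, the fixed-dimension asymptotics of $M_2(n,\alpha)$, or the exact critical thickness for a given pair $(n,\alpha)$.

## References

1. Krutikov, V.; Gutova, S.; Tovbis, E.; Kazakovtsev, L.; Semenkin, E. Relaxation subgradient algorithms with machine learning procedures. *Mathematics* **2022**, *10*, 3959.
2. Wolfe, P. Note on a method of conjugate subgradients for minimizing nondifferentiable functions. *Math. Program.* **1974**, *7*, 380–383.
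3. Lemaréchal, C. An extension of Davidon methods to non-differentiable problems. *Math. Program. Study* **1975**, *3*, 95–109.
4. Shor, N.Z. *Minimization Methods for Non-Differentiable Functions*; Springer: Berlin/Heidelberg, Germany, 1985.
5. Krutikov, V.N.; Petrova, T. Relaxation method of minimization with space extension in the subgradient direction. *Ekon. Mat. Met.* **2003**, *39*, 106–119.
6. Krutikov, V.; Meshechkin, V.; Kagan, E.; Kazakovtsev, L. Machine learning algorithms of relaxation subgradient method with space extension. In *MOTOR 2021*; Lecture Notes in Computer Science; Springer, 2021; Volume 12755, pp. 477–492.
7. Krutikov, V.N.; Stanimirović, P.S.; Indenko, O.N.; Tovbis, E.M.; Kazakovtsev, L.A. Optimization of subgradient method parameters on the base of rank-two correction of metric matrices. *Diskretn. Anal. Issled. Oper.* **2022**, *29*(3), 24–44.
8. Cesa-Bianchi, N.; Conconi, A.; Gentile, C. A second-order perceptron algorithm. *SIAM J. Comput.* **2005**, *34*, 640–668.
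9. Guo, J.; Lewis, A.S. Rescaling nonsmooth optimization using BFGS and Shor updates. *arXiv* **2018**, arXiv:1802.06453.
10. Xie, Y. BFGS on convex nonsmooth functions: Convergence and failure. *arXiv* **2026**, arXiv:2611.39599.
11. Powell, M.J.D. Nonconvex minimization calculations and the conjugate gradient method. In *Numerical Analysis*; Lecture Notes in Mathematics; Springer, 1984; Volume 1066, pp. 122–141.
12. Bochi, J. Genericity of zero Lyapunov exponents. *Ergod. Theory Dyn. Syst.* **2002**, *22*, 1667–1696.
13. Benoist, J.; Hiriart-Urruty, J.-B. What is the subdifferential of the closed convex hull of a function? *SIAM J. Math. Anal.* **1996**, *27*, 1661–1679.
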